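# The Subgroup Bootstrap Is Accurate in Total Variation for Every Convex Loss and Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative bootstrap sampler learns the map from bootstrap weights to a weighted M-estimator. To keep its input small, the $n$ observations are divided into $S$ subgroups, each with a single Dirichlet weight. The existing total variation guarantee for this device is asymptotic and assumes a fixed regular model. We show that convexity alone gives a finite-sample guarantee. For every data set, and all convex losses and penalties on $\mathbb R^p$, a random partition changes the bootstrap distribution by at most $C(p/\sqrt S+p^4/S)$ in expected total variation, where $C$ is an absolute constant. No smoothness, moment or sampling condition is needed, and the bound does not involve $n$. A lower bound shows that the worst-case error has exact order $p/\sqrt S$ whenever $p\ge2$ and $S\ge p^6$. The result covers quantile regression, the LASSO, constrained estimators and heavy-tailed data.

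## 1 Introduction

The Bayesian bootstrap (Rubin, 1981) and the weighted likelihood bootstrap (Newton and Raftery, 1994) quantify uncertainty by minimizing a randomly weighted loss many times. The Generative Bootstrap Sampler (GBS) of Shin, Wang and Liu (2020) replaces these repetitions by one trained network. A network with $n$ inputs is hard to train, so the GBS ties the weights within $S\ll n$ subgroups. Even a perfectly trained generator therefore samples from a modified distribution, and one needs to know what the modification costs.

Theorem 2.2 of Shin, Wang and Liu (2020) states that this cost vanishes in total variation as $S\to\infty$. It concerns a fixed model with i.i.d. data, assumes a uniform central limit theorem, and gives no rate. For many estimators of interest, however, a Gaussian limit cannot control total variation. The bootstrap distribution of a regression quantile is discrete, and that of the LASSO puts mass on coordinate subspaces.

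We compare the two bootstrap distributions directly. The resulting guarantee has three features.

• **Only convexity is assumed.** The data are arbitrary and fixed. The losses may be nonsmooth, and penalties and constraints are allowed.

• **It is uniform in the sample size and the dimension.** One absolute constant serves for all $n$, $p$ and $S$. The two bootstraps agree asymptotically on all Borel sets as soon as $S/p^4\to\infty$.

• **The rate is optimal.** The leading term $p/\sqrt S$ cannot be improved, even for a Gaussian mean.

## 2 Subgroup Bootstrap under Convexity

### 2.1 A General Form of the Weighted Estimator

Let $l_1,\dots,l_n:\mathbb R^p\to\mathbb R$ be convex; typically $l_i(\theta)=l(\theta;y_i)$. Let $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ be proper, closed and convex. For positive weights with sum $n$, put
$$\hat\theta_w=\operatorname*{argmin}_\theta\Big\{\sum_{i=1}^n w_il_i(\theta)+\mathrm{pen}(\theta)\Big\}.\tag{1}$$
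We assume that the minimum is attained, and we take the minimizer of least norm if there are several. Let $P_0$ be the law of $\hat\theta_w$ when $w\sim n\times\mathrm{Dir}(1,\dots,1)$.

Let $n=mS$ with integers $m,S\ge2$. A *partition* is a map $h:\{1,\dots,n\}\to\{1,\dots,S\}$ that takes each value $m$ times. Given $h$, let $P_h$ be the law of $\hat\theta_w$ when
$$w_i=\alpha_{h(i)},\qquad\alpha\sim S\times\mathrm{Dir}(1,\dots,1).$$
We write $\mathrm{TV}(P,P')=\sup_U|P(U)-P'(U)|$, the supremum being over Borel sets.

### 2.2 Accuracy of the Subgroup Bootstrap

The guarantee of Shin, Wang and Liu (2020) builds on the weak convergence theory of Præstgaard and Wellner (1993). The later version of that work states consistency under regularity conditions when $S$ is of larger order than $\sqrt n$ (Shin, Wang and Liu, 2024). Sohn and Ročková (2026) draw the partition uniformly at random and give a finite-sample Wasserstein bound between the blocked and ordinary Bayesian bootstraps. Neither weak convergence nor a Wasserstein bound controls the probability of a general event, such as the selection of a given model. The following theorem does.

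**Theorem 2.1.** *There is an absolute constant $C$ such that, for every problem of the form (1) and a uniformly random partition $h$,*
$$\mathbb E_h\,\mathrm{TV}(P_h,P_0)\le C\Big(\frac p{\sqrt S}+\frac{p^4}S\Big).$$

*Proof.* The proof is given in the appendix. ∎

The expectation is outside the distance. The theorem therefore describes a partition that is drawn once and kept for all bootstrap samples, as in the GBS.

**Corollary 2.2.** *If $l_i=l(\cdot\,;Y_i)$ with exchangeable $Y_1,\dots,Y_n$, the same bound holds for $\mathbb E_Y\mathrm{TV}(P_h,P_0)$ for every fixed partition $h$.*

*Proof.* By exchangeability this expectation does not depend on $h$. Average over $h$ and apply Theorem 2.1 given the data. ∎

### 2.3 Optimality

**Theorem 2.3.** *Let $p\ge2$, let $Y_i$ be i.i.d. $N(0,I_p)$, and take $l_i(\theta)=|\theta-Y_i|^2$ with no penalty. For every partition $h$,*
$$\mathbb E_Y\mathrm{TV}(P_h,P_0)\ge\frac1{300}\min\Big(1,\frac p{\sqrt S}\Big).$$
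*Consequently, for $S\ge p^6$, the supremum of $\mathbb E_h\mathrm{TV}(P_h,P_0)$ over all problems (1) lies between two absolute constant multiples of $p/\sqrt S$.*

*Proof.* Let $Y$ be the $n\times p$ data matrix, so that $\hat\theta_w-\bar Y=Y^{\mathrm T}(w-\mathbf 1)/n$. Let $\Pi$ project onto the $(S-1)$-dimensional space of vectors that are constant on subgroups and sum to zero. Consider
$$T=|\Pi Y(\hat\theta_w-\bar Y)|^2\big/|\hat\theta_w-\bar Y|^2,$$
which is a function of $Y$ and $\hat\theta_w$.

Given $w$, put $e=(w-\mathbf 1)/|w-\mathbf 1|$, $r=|\Pi e|$ and $e'=\Pi e/r$. Then $g=Y^{\mathrm T}e$ and $g'=Y^{\mathrm T}e'$ are standard Gaussian vectors with correlation $r$. Vectors in the range of $\Pi$ that are orthogonal to $e'$ are also orthogonal to $e$. Hence $T=W+\chi^2_{S-2}$, where $W=(g\cdot g')^2/|g|^2$ and the two terms are independent. Moreover $\mathbb EW=1+(p-1)\mathbb Er^2$ and $\mathbb EW^2\le\mathbb E|g'|^4\le2p^2$.

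For subgroup weights, $r=1$. For the full weights, exchangeability gives $\mathbb Er^2=(S-1)/(n-1)\le1/2$. The two means of $W$ thus differ by at least $p/4$.

Take $t=\min(1/p,1/\sqrt S)/16$. The two values of $\mathbb Ee^{itT}$ differ by at least
$$(1+4t^2)^{-(S-2)/4}\,(tp/4-2t^2p^2)\ge e^{-1/256}\,tp/8,$$
and by at most $2\,\mathbb E_Y\mathrm{TV}(P_h,P_0)$. This proves the first claim. Averaging over $h$ and using Theorem 2.1 gives the second. ∎

Neither hypothesis of Theorem 2.1 can be removed.

*Randomness of the partition.* Take squared loss and nonconstant data whose subgroups all have the same mean. Then $P_h$ is a point mass, while $P_0$ has no atoms.

*Convexity.* Let $n!$ real parameter values encode the permutations $\sigma$, and set $l_i(\sigma)=-\sigma(i)$. The minimizer ranks the weights. Under $P_0$ this ranking is uniform, while under $P_h$ every subgroup occupies consecutive ranks. The distance tends to one as $S\to\infty$.

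## 3 Examples

### 3.1 Quantile Regression

For the check loss, the set of minimizers is a face of a hyperplane arrangement. So $P_0$ has finite support and is at distance one from every nondegenerate Gaussian law. Theorem 2.1 shows that the subgroup bootstrap reproduces its probability mass function in $\ell_1$, for any design and any responses.

### 3.2 Penalized and Constrained Estimators

Total variation does not increase under measurable maps. The bound therefore applies to the law of the selected model and its signs for the LASSO, of the knots in trend filtering, and of the active set of a constrained estimator. No condition on the design or the signal strength enters.

### 3.3 Heavy Tails

A few observations may dominate the criterion, as with the mean of Cauchy data. The two bootstraps still agree. The reason, made precise in the appendix, is that influential observations usually fall in different subgroups and so keep separate weights.

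## 4 Some Extensions

### 4.1 Several Tuning Parameters

A generator is often evaluated at several quantile levels or penalty levels with the same weights.

**Corollary 4.1.** *For $q$ problems of the form (1) that share their weights, Theorem 2.1 holds for the joint law of the $q$ estimators, with $qp$ in place of $p$.*

*Proof.* Add the $q$ criteria, each in its own variable. The least-norm minimizer of the sum consists of the $q$ least-norm minimizers. ∎

### 4.2 Inexact Generators

Suppose that a trained generator satisfies $|\widehat G(\alpha)-\hat\theta_w|\le\epsilon$ with probability at least $1-\delta$. Let $U^\epsilon$ be the closed $\epsilon$-neighborhood of $U$. Then, simultaneously for all Borel sets $U$,
$$\mathbb P\{\widehat G(\alpha)\in U\}\le P_0(U^\epsilon)+\delta+\mathrm{TV}(P_h,P_0).$$
Theorem 2.1 controls the last term, which is the part that further training cannot reduce.

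## 5 Discussion

For convex problems, the number of subgroups needed depends only on the dimension and the desired accuracy. The theorem compares two bootstraps, and makes no claim about the frequentist validity of either. It treats equal subgroups with Dirichlet weights, and its constant is not optimized.

One gap remains. We have shown that $S/p^2\to\infty$ is necessary and $S/p^4\to\infty$ is sufficient for uniform consistency, and we have identified the exact rate for $S\ge p^6$. We have not determined whether the term $p^4/S$ can be removed.

## Appendix: Proof of Theorem 2.1

Put $d=p+1$. The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ involve only absolute constants. We may assume that $S/p^4$ exceeds a large constant. Set
$$\Lambda=C_1(d+\log S),\qquad r_0=\sqrt\Lambda/100,\qquad\kappa(z)=-\log(1-z)-z,$$
where $C_1$ is a large absolute constant.

We use three published results.

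* **Grünbaum (1960).** A linear functional of a uniform point in a convex body is at least its mean with probability at least $1/e$.
* **Diaconis and Shahshahani (1981).** Random transpositions have spectral gap $2/n$. That is, for a uniform permutation $\sigma$ of $n$ points, $\operatorname{Var}f(\sigma)\le(2n)^{-1}\sum_{i<j}\mathbb E|f(\sigma)-f(\sigma\circ(ij))|^2$.
* **Rudelson and Vershynin (2015).** If a random vector has independent coordinates with densities at most $b$, its orthogonal projection on any $d$-dimensional subspace has density at most $(Cb)^d$.

### A.1 Reduction to a Comparison of Densities

Total variation is lower semicontinuous under weak convergence, and there are finitely many partitions. We may therefore replace (1) by approximating problems whose minimizers converge for each $w$.

First add $\epsilon|\theta|^2$ to every loss; as $\epsilon\to0$ this recovers the least-norm minimizer. Next replace the penalty by its Moreau envelope and absorb it into the losses, using $\sum w_i=n$. Finally mollify the losses and add small linear functions to them. Strong convexity gives convergence of the minimizers in these later steps. So we may assume that there is no penalty and that the $l_i$ are smooth and strongly convex.

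Put
$$u_j=(\nabla l_j(\theta),1)\in\mathbb R^d,\qquad U_s=\sum_{h(j)=s}u_j,\qquad y_0=(0,n).$$
Almost every choice of the linear perturbations has two properties.

1. For all $\theta$ and $h$, the $U_s$ span $\mathbb R^d$. Indeed, $S$ points in an affine hyperplane of $\mathbb R^p$, together with $\theta$, depend on only $2p+S(p-1)<Sp$ parameters.
2. For almost every $\theta$, any $d$ of the $u_j$ are linearly independent, and so are any $d$ of the $U_s$. This follows from Fubini's theorem.

The density of a linear image of the weights always means the integral over the corresponding section of the open orthant. This version obeys Fubini's theorem. It is log-concave on its open support, so it equals the continuous version whenever one exists.

We have $\hat\theta_w=\theta$ exactly when $\sum w_ju_j=y_0$. Also $\mathrm d\hat\theta_w=-H^{-1}\sum\nabla l_j\,\mathrm dw_j$ with $H=\sum w_j\nabla^2l_j$. By the Cauchy–Binet formula,
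$$\det H=\sum_{|k|=p}D_k(\theta)w^k,\qquad D_k\ge0,$$
where $k$ is a multi-index. Let $I$ be the support of $k$, so that $|I|\le p$, and write $\omega=(\theta,k,w_I)$.

Let $\rho_0(\omega)$ be the density of $(w_I,\sum w_j\nabla l_j(\theta))$ at $(w_I,0)$ under the full weights. Define $\rho_h(\omega)$ in the same way for subgroup weights, with $\rho_h=0$ unless $h$ is injective on $I$. By the coarea formula, $P_0$ has density
$$\sum_kD_k(\theta)\int w^k\rho_0\,\mathrm dw_I .$$
The density of $P_h$ is at least the same expression with $\rho_h$. This is the classical density formula for M-estimators (Skovgaard, 1990; Almudevar, Field and Robinson, 2000), with the determinant expanded into nonnegative terms. It follows that
$$\mathrm{TV}(P_h,P_0)\le\mathbb E_\omega(1-\rho_h/\rho_0)_+ .\tag{2}$$
Here $\omega$ is generated by drawing the full weights $w$, setting $\theta=\hat\theta_w$, and drawing $k$ with probability proportional to $D_k(\theta)w^k$.

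Let $\nu$ be the conditional law of $w$ given $\omega$. Under $\nu$, the vector $w_I$ is fixed and the other weights are uniform on the polytope
$$\mathcal P(y)=\Big\{w\in(0,\infty)^{I^c}:\sum_{j\notin I}w_ju_j=y\Big\},\qquad y=y_0-\sum_{j\in I}w_ju_j .$$
With $\mu_j=\mathbb E_\nu w_j$, define
$$\Phi(x)=(x-1)^2+(x-1-\log x),\qquad K=p+\sum_{j=1}^n\Phi(\mu_j),\qquad M=K+d\Lambda .$$

**Proposition A.1.** $\mathbb E_\omega K\lesssim p$.

**Proposition A.2.** *For almost every $\omega$,* $\;\mathbb E_h(1-\rho_h/\rho_0)_+\lesssim K/\sqrt S+M^2/S$.

These imply the theorem. The left side in Proposition A.2 is at most one, so it is $O(K/\sqrt S+d^2\Lambda^2/S)$. Insert this in (2), apply Proposition A.1, and note that $p^2(p+\log S)^2/S\lesssim p^4/S+p/\sqrt S$.

### A.2 Proof of Proposition A.1

**Step 1: a volume inequality.** Put $\Gamma_w=\sum_{j\notin I}w_j^2u_ju_j^{\mathrm T}$. Suppose $\mathcal P(y')$ is nonempty and $v\in\mathbb R^d$. We claim that
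$$\frac{\sqrt{\operatorname{vol}\mathcal P(y'+v)\operatorname{vol}\mathcal P(y'-v)}}{\operatorname{vol}\mathcal P(y')}\ge1-400\,\mathbb E\min(v^{\mathrm T}\Gamma_w^{-1}v,1),\tag{3}$$
where $w$ is uniform on $\mathcal P(y')$.

We move $w$ in the affine scaling direction of Dikin (1967). Let $x_j=w_ju_j^{\mathrm T}\Gamma_w^{-1}v$ and $c_j(w)=w_jx_j$. Then $|x|^2=v^{\mathrm T}\Gamma_w^{-1}v$ and $\sum c_ju_j=v$. Let $W=\operatorname{diag}(w)$, and let $\Pi$ be the rank-$d$ orthogonal projection with entries $w_iw_ju_i^{\mathrm T}\Gamma_w^{-1}u_j$. Differentiation gives
$$W^{-1}(\nabla c)W=2(\mathrm{Id}-\Pi)\operatorname{diag}(x).$$
So $\nabla c$ has real eigenvalues whose squares sum to at most $4|x|^2$. Its range is parallel to the polytope.

On $\{|x|\le1/20\}$, the maps $w\mapsto w\pm c(w)$ take values in $\mathcal P(y'\pm v)$, and the product of their Jacobians is at least $1-4|x|^2$.

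Both maps are injective on this set. If $w$ and $w'$ have the same image, their coordinates agree within a factor $21/19$. Integrating $\nabla c$ along the segment between them gives
$$|W^{-1}(c(w)-c(w'))|\le\tfrac1{10}(21/19)^3\,|W^{-1}(w-w')|,$$
which forces $w=w'$. A change of variables and the Cauchy–Schwarz inequality now give (3).

**Step 2: most marginals are nearly exponential.** Put $\pi_j=\mathbb E_\nu\Pi_{jj}$ for $j\notin I$ and $\pi_j=1$ for $j\in I$. Then $\sum\pi_j\le2d$. Fix $j\notin I$ and let
$$F(t)=\operatorname{vol}\mathcal P(y-t\mu_ju_j)/\operatorname{vol}\mathcal P(y).$$
By the Brunn–Minkowski inequality, $F$ is log-concave on $\mathbb R$. For $t\ge0$ it equals $\nu(w_j>t\mu_j)$. Hence $F(0)=1$, $\int_0^\infty F=1$, and $F(1)\ge1/e$ by Grünbaum's inequality.

Let $a=u_j^{\mathrm T}(\Gamma_w-w_j^2u_ju_j^{\mathrm T})^{-1}u_j$. This quantity does not depend on $w_j$ and is at least $u_j^{\mathrm T}\Gamma_w^{-1}u_j$. Since $\Pi_{jj}=w_j^2a/(1+w_j^2a)$, we have $\min(\mu_j^2a,1)\le2\Pi_{jj}$ when $w_j>\mu_j$.

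The uniform law on $\mathcal P(y-\mu_ju_j)$ is obtained from $\nu(\,\cdot\mid w_j>\mu_j)$ by subtracting $\mu_j$ from $w_j$. So (3), with $v=t\mu_ju_j$, yields
$$\sqrt{F(1+t)F(1-t)}\ge F(1)(1-Ct^2\pi_j),\qquad t\ge1.$$

Write $F(t)=\exp\{-qt+V(0)-V(t)\}$, with $V\ge0$ convex and $V(1)=0$. The last display gives $e^{-V(1\pm t)}\ge1-Ct^2\pi_j$ for $t\ge1$.

Suppose $\pi_j$ is below a small constant. Then $V\lesssim\pi_j$ on $[-1,3]$, so $V$ is $O(\pi_j)$-Lipschitz on $[0,2]$. Therefore
$$|F(t)e^{qt}-1|\lesssim\pi_j(t+t^2),\qquad t\ge0 .$$
From $\int_0^2F\le1$ we get $q\ge1/2$, and then $\int_0^\infty F=1$ gives $q=1+O(\pi_j)$. Thus $|F(t)-e^{-t}|\lesssim\pi_j(t+t^2)e^{-t/2}$. Integrating against $2t\,\mathrm dt$ and $\mathrm dt/t$, we obtain
$$\mathbb E_\nu w_j^2=\mu_j^2\{2+O(\pi_j)\},\qquad\mathbb E_\nu\log w_j=\log\mu_j-\gamma+O(\pi_j),\tag{4}$$
where $\gamma$ is Euler's constant.

**Step 3: averaging.** Let $g(x)=x^2/2-x-\log x-\gamma$. For every $j$,
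$$\mathbb E_\nu g(w_j)\ge\Phi(\mu_j)/4-C\pi_j .$$
For small $\pi_j$, this follows from (4), which gives $\mathbb E_\nu g(w_j)=\Phi(\mu_j)+O(\pi_j(1+\mu_j^2))$. Otherwise it follows from Jensen's inequality, because $g$ is convex and $g-\Phi/4$ is bounded below.

Unconditionally, $w_j\sim n\,\mathrm{Beta}(1,n-1)$. So $\mathbb Ew_j=1$, $\mathbb Ew_j^2\le2$ and $\mathbb E\log w_j\ge-\gamma$, which give $\mathbb Eg(w_j)\le0$. Sum over $j$ and average over $\omega$. ∎

### A.3 Two Lemmas

The quadratic case of part (a) below is analogous to the second-moment bound for sparse embeddings (Meng and Mahoney, 2013; Nelson and Nguyen, 2013).

**Lemma A.3.** *Let $h$ be a uniformly random partition.*

*(a) Let $a_1,\dots,a_n$ be Euclidean vectors with $\sum a_j=0$ and $\sum|a_j|^2\le R\le\sqrt S$. Put $A_s=\sum_{h(j)=s}a_j$. Let $\psi$ be a smooth map into a Hilbert space, with $\psi(0)=0$, $D\psi(0)=0$ and $\|D^2\psi\|+\|D^4\psi\|\lesssim1$ everywhere. Then*
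$$\mathbb E\Big\|\sum_s\psi(A_s)-\sum_j\psi(a_j)\Big\|^2\lesssim R^2/S .$$

*(b) Let $|J|\le S$ and $L=J^c$, and let $\mathcal G_0$ be the event that $h$ is injective on $J$. Then $\mathbb P(\mathcal G_0^c)\le|J|^2/S$. If Hilbert space vectors $c_{ji}$ satisfy $\sum_{i\in L}c_{ji}=0$ for each $j\in J$, then*
$$\mathbb E\,1_{\mathcal G_0}\Big\|\sum_{j\in J,\ i\in L,\ h(i)=h(j)}c_{ji}\Big\|^2\lesssim\frac1S\sum_{j,i}\|c_{ji}\|^2 .$$

*Proof.* (a) Fix at most two indices, and sample at most $m$ of the remaining vectors without replacement. Their sum has second moment $O(R/S)$.

Exchanging $i$ and $j$ between two subgroups changes the statistic by $O(|a_i-a_j||A-A'|)$, where $A$ and $A'$ are the sums over the other members of those subgroups. Since $\sum_{i<j}|a_i-a_j|^2\le nR$, the transposition inequality bounds the variance by $CR^2/S$.

For the mean, order each subgroup at random. Let $A$ be the sum of its first $r<m$ vectors, and let $a$ be the next one. By telescoping, the mean is a sum of fewer than $n$ expectations of
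$$\psi(A+a)-\psi(A)-\psi(a)=D\psi(A)a+D\psi(a)A-D^2\psi(0)[A,a]+O(|A|^2|a|^2).$$
The expansion holds because the remainder vanishes to first order both at $a=0$ and at $A=0$.

Given the first $r$ indices, $a$ has mean $-A/(n-r)$. Given the next index, $A$ has mean $-ra/(n-1)$. Each expectation is thus $O((R+R^2)/(nS))$, and the mean is $O(R/\sqrt S)$.

(b) Two indices share a subgroup with probability at most $1/S$, which gives the first claim. Given $\mathcal G_0$, the companions of the points of $J$ are disjoint uniform $(m-1)$-subsets of $L$. Put $N=|L|\ge(m-1)S$. Expanding the square and using the zero row sums, the conditional second moment equals
$$\frac{m-1}{N-1}\sum_{j,i}\|c_{ji}\|^2-\frac{(m-1)^2}{N(N-1)}\sum_i\Big\|\sum_jc_{ji}\Big\|^2 .\qquad∎$$

From now on, *the ball* means $\{\tau\in\mathbb R^d:|\tau|\le r_0\}$.

**Lemma A.4.** *The following hold when $C_1$ is large enough.*

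*(a) If $|V_s|^2\lesssim1/\Lambda$ and $\sum V_sV_s^{\mathrm T}\succeq c\,\mathrm{Id}$, then*
$$\int_{|\tau|>r_0}(1+|\tau|^2)\prod_s\{1+(V_s\cdot\tau)^2\}^{-1/2}\,\mathrm d\tau\le1/S .$$

*(b) Let $|V_j|^2\le2/\Lambda$ and $\sum V_jV_j^{\mathrm T}=\mathrm{Id}$, and put $\varphi(\tau)=\exp\sum\kappa(iV_j\cdot\tau)$. Then $\int\varphi\ge(2\pi)^{d/2}/2$. Moreover, for a standard Gaussian vector $G$ and any function $g$,*
$$\int_{|\tau|\le r_0}|\varphi g|\lesssim(\mathbb E|g(G)|^2)^{1/2}\int\varphi .$$

*Proof.* (a) By concavity of $\log(1+x)$, the product is at most $(1+|\tau|^2/\Lambda)^{-c'\Lambda}$. Outside the ball, half of this power is at most $e^{-c''\Lambda}$. The other half, multiplied by $1+|\tau|^2$, has integral at most $\Lambda C^d$. Finally $\Lambda C^de^{-c''\Lambda}\le1/S$ for large $C_1$.

(b) Let $f(\tau)=\sum(V_j\cdot\tau)^4$, so that $\mathbb Ef(G)\le6/C_1$. We have $\varphi=e^{-|\tau|^2/2+a+ib}$, where $0\le a\le f/4$ and $b=\sum\{\arctan(V_j\cdot\tau)-V_j\cdot\tau\}$. The function $b$ is odd and $|\nabla b|^2\le f$. The Gaussian Poincaré inequality gives $\mathbb Eb(G)^2\le6/C_1$.

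On the ball, $|\nabla\sqrt f|\le2\max_j|V_j\cdot\tau|\le1/25$. Compose $\sqrt f$ with the projection onto the ball, which does not increase it. Gaussian concentration then gives $\mathbb E[e^{f(G)};|G|\le r_0]\lesssim1$.

Since $|e^{a+ib}-1|\lesssim(\sqrt f+|b|)e^{f/2}$, the Cauchy–Schwarz inequality and (a) give
$$(2\pi)^{-d/2}\int\varphi=1+O(C_1^{-1/2}+S^{-1}).$$
The last assertion is another application of Cauchy–Schwarz. ∎

### A.4 Splitting the Influential Weights

We begin the proof of Proposition A.2. Fix $\omega$. We may assume $M^2\le c_0S$ for a small constant $c_0$, since otherwise the bound is trivial.

**A tilt.** Let $w^*$ maximize $\sum\log w_j$ over $\mathcal P(y)$. The last coordinate of each $u_j$ is one, so Lagrange's condition can be written as
$$\zeta_j^*:=1-1/w_j^*=\xi^*\cdot u_j\quad(j\notin I)$$
for some $\xi^*$. Comparison with the barycenter gives $\sum(w_j^*-1-\log w^*_j)\le K$. Hence the set $J_0=I\cup\{j\notin I:|\zeta_j^*|>1/100\}$ satisfies
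$$|J_0|+\sum_{j\notin J_0}(\zeta_j^*)^2\lesssim K .$$

**Small leverages.** We use the coherence-reducing reweighting of Cohen et al. (2015), in a form that is quick to verify. Minimize
$$\log\det\sum_{j\notin J_0}e^{-\eta_j}u_ju_j^{\mathrm T}+\Lambda^{-1}\sum_{j\notin J_0}\eta_j\qquad\text{over }\eta\ge0 .$$
By general position, the first term is at least a constant minus the sum of the $d$ smallest $\eta_j$. Since $n-|J_0|>d\Lambda$, a minimum exists.

Put $s_j=e^{-\eta_j/2}$ off $J_0$ and $s_j=0$ on $J_0$. Let
$$\Gamma=\sum s_j^2u_ju_j^{\mathrm T},\qquad v_j=s_j\Gamma^{-1/2}u_j .$$
Optimality gives $|v_j|^2\le1/\Lambda$, with equality if $0<s_j<1$. As $\sum|v_j|^2=d$, the set $J=\{j:s_j<1\}$ has size $O(M)$. Put $L=J^c$.

**The split.** A standard exponential variable can be written as $s_j\varepsilon_j+B_j$ with independent terms. Here $\varepsilon_j$ is standard exponential, and $B_j$ is zero with probability $s_j$ and standard exponential otherwise. This is checked by Laplace transforms.

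Write $w_j=s_j\varepsilon_j+B_j$, and extend $\nu$ by the conditional law of $(\varepsilon,B)$ given $w$. Thus $B_j=w_j$ on $J_0$ and $B_j=0$ on $L$. Define
$$\beta_j=B_j+s_j-1,\qquad Y=\sum_{j\notin J_0}v_j\{\varepsilon_j-(1-s_j\zeta_j^*)^{-1}\}.$$
The vector $\beta$ is supported on $J$. Under $\nu$, the linear constraint makes $Y$ a function of $B$.

**Moment bounds under $\nu$.** Let $\mathbb P_*$ be the product law of $(\varepsilon_j,B_j)_{j\notin I}$, tilted by $\exp\sum\zeta_j^*w_j$. Under $\mathbb P_*$ the $w_j$ are independent exponentials with means $w_j^*$. Conditioning on $\sum_{j\notin I}w_ju_j=y$ gives $\nu$. We claim that, for $a,b\in[-1/10,1/10]^{J_0^c}$,
$$\mathbb E_\nu\exp\{a\cdot(\varepsilon-\mathbb E_*\varepsilon)+b\cdot(B-\mathbb E_*B)\}\le C^de^{C|a|^2+C|b|^2}.\tag{5}$$

The same expectation under $\mathbb P_*$ is at most $e^{C|a|^2+C|b|^2}$. Passing to $\nu$ multiplies it by a ratio: the density of $\sum_{j\notin I} w_ju_j$ at $y$ after the further tilt by $(a,b)$, divided by its density there under $\mathbb P_*$.

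The density in the denominator is log-concave, with mean $y$ and covariance $\Gamma_{w^*}$. By Jensen's inequality and the Gaussian bound on entropy, its value at $y$ is at least $\det(2\pi e\Gamma_{w^*})^{-1/2}$.

After the further tilt, the variables $w_j/w_j^*$ are still independent, with densities $O(1)$. This is clear on $J_0\setminus I$. Off $J_0$, the atom of $B_j$ has mass $O(s_j)$, the rest of its law has bounded density, and $s_j\varepsilon_j$ has density $O(1/s_j)$. The Rudelson–Vershynin bound shows that the numerator is at most $C^d\det(\Gamma_{w^*})^{-1/2}$. This proves (5).

Apply (5) with $a_j=t\,v_j\cdot e$, for $t\le\sqrt\Lambda/10$ and $e$ in a $1/2$-net of the unit sphere. This gives
$$\nu(|Y|>r)\le C^de^{-cr^2},\qquad r\le\sqrt\Lambda.\tag{6}$$

We also have
$$\mathbb E_\nu|\beta|^4\lesssim M^2,\qquad\|\mathbb E_\nu\beta\beta^{\mathrm T}\|_{\mathrm{op}}\lesssim K.\tag{7}$$
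For the first bound, $|\beta_j|\le1+w_j$, and log-concavity gives $\mathbb E_\nu w_j^4\lesssim\mu_j^4$. Now use Minkowski's inequality and $\sum_J(1+\mu_j^2)\lesssim M$.

For the second, take a unit vector $e$ and let $J'=J_0\cup\{j:|e_j|>1/(10\sqrt d)\}$. Then $|J'|\lesssim K$, so the coordinates in $J'$ contribute at most $C\sum_{J'}(1+\mu_j^2)\lesssim K$ to $\mathbb E_\nu(e\cdot\beta)^2$. On the other coordinates, (5) with $b=\pm\sqrt d\,e$ bounds the second moment of $e\cdot(\beta-\mathbb E_*\beta)$ by $Cd$. Finally $\mathbb E_*\beta_j=O(|\zeta_j^*|)$ there, which contributes $O(K)$.

Call $B$ *regular* if $|Y|\le\sqrt\Lambda/500$ and $|\beta|^4\le c_0S$. Put $R_B=K+|Y|^2$ and $M_B=M+|\beta|^2$. By (6) and (7),
$$\nu(B\text{ not regular})\lesssim M^2/S,\qquad\mathbb E_\nu1_{\rm reg}R_B\lesssim K,\qquad\mathbb E_\nu M_B^2\lesssim M^2.\tag{8}$$

**Conditional densities.** Dirichlet weights are independent exponentials conditioned on their sum, and the last coordinate of $\sum w_ju_j$ is that sum. Let $f_0(B)$ be the density of $\sum w_ju_j$ at $y_0$, given $B$, for independent exponential weights.

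On the event $\mathcal G_0$ that $h$ is injective on $J$, define $f_h(B)$ in the same way for independent exponential subgroup weights. Here we split $\alpha_{h(j)}=s_j\varepsilon_j+B_j$ for $j\in J$.

The vector $B$ has the same unconditioned law in both schemes, and its law under $\nu$ is that law reweighted by $f_0(B)$. By Stirling's formula, the densities of the total weight at $n$ in the full and subgroup schemes have ratio $\sqrt m\{1+O(1/S)\}$. Therefore, on $\mathcal G_0$,
$$\frac{\rho_h}{\rho_0}\ge(1-C/S)\,\mathbb E_\nu\Big[1_{\rm reg}\frac{\sqrt m\,f_h(B)}{f_0(B)}\Big].\tag{9}$$

### A.5 Comparing the Conditional Densities

**Lemma A.5.** *Let $B$ be regular. There are real numbers $(\sigma_i)_{i\in L}$, not depending on $h$, with $\sum\sigma_i=0$ and $|\sigma|^2\lesssim R_B$, such that on $\mathcal G_0$*
$$\frac{\sqrt m\,f_h(B)}{f_0(B)}\ge1+\sum_{j\in J,\ i\in L,\ h(i)=h(j)}\beta_j\sigma_i-\Delta .$$
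*Here $\Delta\ge0$ and $\mathbb E_h1_{\mathcal G_0}\Delta\lesssim R_B/\sqrt S+M_B^2/S$.*

*Proof.* We use saddlepoint inversion (Daniels, 1954) on a contour that does not depend on $h$. Note that $R_B\lesssim M$ and $M_B^2\le4c_0S$.

**Step 1: the contour.** For $\xi\in\mathbb C^d$ put $\zeta_j=\xi\cdot u_j$. Let $\Psi_0$ and $\Psi_h$ be the moment generating functions of $\sum w_ju_j-y_0$, given $B$, in the two exponential schemes. Then
$$\log\Psi_0(\xi)=\xi\cdot\Big(\sum u_j-y_0\Big)+\sum_j\{\beta_j\zeta_j+\kappa(s_j\zeta_j)\}.$$
At $\xi^*$ its gradient is $-\Gamma^{1/2}Y$. For real $\xi$ with $|\Gamma^{1/2}(\xi-\xi^*)|\le r_0$, all $|s_j\zeta_j|\le1/50$, and the Hessian lies between $\Gamma/2$ and $2\Gamma$. So there is a real stationary point $\xi^0$ with $|\Gamma^{1/2}(\xi^0-\xi^*)|\le4|Y|<r_0$.

Let $\Sigma$ be the Hessian at $\xi^0$. From now on $\xi=\xi^0+i\Sigma^{-1/2}\tau$ with $\tau\in\mathbb R^d$. The function $\varphi(\tau)=\Psi_0(\xi)/\Psi_0(\xi^0)$ has the form in Lemma A.4(b), with vectors $\Sigma^{-1/2}s_ju_j/(1-s_j\xi^0\cdot u_j)$. Write
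$$\langle g\rangle=\int\varphi g\Big/\int\varphi,\qquad R=R_B+|\tau|^2 .$$
Then
$$\sum|s_j\zeta_j|^2\lesssim R,\qquad\tfrac12|\tau|^2\le\sum(\operatorname{Im}s_j\zeta_j)^2\le2|\tau|^2,\qquad\int|\varphi|R\lesssim R_B\int\varphi .\tag{10}$$
On the ball, $R\lesssim M$.

Let $\bar\zeta$ be the average of the $\zeta_j$ over $L$, and put
$$Q=\sum_{j\in J}\{\beta_j+s_j\kappa'(s_j\zeta_j)\}.$$
Let $\partial$ denote differentiation in the last coordinate of $\xi$. On the whole contour,
$$\partial\log\Psi_0=|L|\bar\zeta+Q+O(R),\qquad|Q|+|\partial Q|\lesssim M_B.\tag{11}$$
At $\tau=0$ we have $\partial\log\Psi_0=0$, so $\sqrt n\,|\operatorname{Re}\bar\zeta|\lesssim M_B/\sqrt n\lesssim1$. Together with (10), this shows that
$$\chi:=\sqrt n\,|\bar\zeta|\le C+|\ell\cdot\tau|\quad\text{for a fixed vector }\ell\text{ with }|\ell|\le2.\tag{12}$$

**Step 2: matching the total weight.** Let $\xi'$ be obtained from $\xi$ by subtracting $(1-m^{-1/2})\bar\zeta$ from its last coordinate. This real linear map has determinant $m^{-1/2}$. Put
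$$z_j=(\zeta_j-\bar\zeta)1_{\{j\in L\}},\quad Z_s=\sum_{h(j)=s}z_j,\quad\upsilon=\sqrt m\,\bar\zeta,\quad\delta_j=Z_{h(j)}+\upsilon-\bar\zeta .$$
Note that $\sum z_j=0$ and $|\upsilon|=\chi/\sqrt S$.

On $\mathcal G_0$, we have $\xi'\cdot U_s=Z_s+\upsilon$ for $s\notin h(J)$, and $\xi'\cdot U_{h(j)}=\zeta_j+\delta_j$ for $j\in J$. The last coordinate of $\sum u_j-y_0$ is zero. Hence $\Psi_h(\xi')=\Psi_0(\xi)e^X$, where
$$X=\sum_{s\notin h(J)}\kappa(Z_s+\upsilon)-\sum_{j\in L}\kappa(z_j+\bar\zeta)+\sum_{j\in J}\{\beta_j\delta_j+\kappa(s_j\zeta_j+s_j\delta_j)-\kappa(s_j\zeta_j)\}.\tag{13}$$
When all these arguments of $\kappa$ have real part below one, Fourier inversion gives
$$\sqrt m\,f_h(B)/f_0(B)=\langle e^X\rangle .\tag{14}$$

The main parts of $X$ will be
$$X_1=\sum_s\kappa(Z_s)-\sum_j\kappa(z_j),\qquad X_2=\sum_{j\in J}s_j\kappa'(s_j\zeta_j)Z_{h(j)},$$
$$T_1=\sum_{j\in J}\beta_jZ_{h(j)},\qquad T_2=(\upsilon-\bar\zeta)Q .$$

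**Step 3: good partitions.** Put $t=(1,i\tau/r_0)$, so that $|t|\le\sqrt2$ on the ball. Write $s_j\zeta_j=b_j\cdot t$ and $z_j=a_j\cdot t$ with fixed real vectors $b_j$ and $a_j$. Then $|b_j|\le1/40$ and $\sum|b_j|^2\lesssim M$. The average of the $b_j$ over $L$ has norm $O(\sqrt{M/n})$. Therefore
$$|a_j|\le1/30,\qquad\sum a_j=0,\qquad\sum|a_j|^2\lesssim M .$$

Let $A_s=\sum_{h(j)=s}a_j$. Let $\mathcal G\subset\mathcal G_0$ be the event that $\max_s|A_s|\le1/10$ and
$$\Big\|\sum A_sA_s^{\mathrm T}-\sum a_ja_j^{\mathrm T}\Big\|_F+\sum_{j\in J}|A_{h(j)}|^2+\sup_{|\tau|\le r_0}(|X_1|+|X_2|+|T_1|)\le1 .$$
We claim that
$$\mathbb P(\mathcal G^c)\lesssim M_B^2/S.\tag{15}$$
Each requirement follows from Markov's inequality and Lemma A.3, as follows.

* For the maximum, use part (a) with a smooth $\psi\ge0$ that vanishes on $|a|\le1/30$ and equals one on $|a|\ge1/10$.
* For the matrix, use part (a) with $\psi(a)=aa^{\mathrm T}$.
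* For $X_1$, work in the Hilbert sum of tensor powers. There $\kappa(a\cdot t)$ is the pairing of $\psi(a)=(2^ra^{\otimes r}/r)_{r\ge2}$ with $(2^{-r}t^{\otimes r})_r$, and the latter has norm at most one. Cut $\psi$ off smoothly between the radii $1/10$ and $1/5$, and use part (a).
* For $X_2$, use the same pairing and part (b), with $c_{ji}=s_j(2^rb_j^{\otimes r})_{r\ge1}\otimes a_i$. These vectors have norms $O(|b_j||a_i|)$.
* For $T_1$, use part (b) with $c_{ji}=\beta_ja_i$.
* For $\sum_J|A_{h(j)}|^2$, use part (b) with $c_{ji}=e_j\otimes a_i$, where the $e_j$ are orthonormal.

**Step 4: inside the ball.** Work on $\mathcal G$ with $|\tau|\le r_0$. All arguments of $\kappa$ in (13) have modulus at most $1/2$. Their real parts do not depend on $\tau$, so (14) holds. Also $\sum|Z_s|^2\le\sum|z_j|^2+2\lesssim R$.

Apply the expansion
$$\kappa(Z+\upsilon)-\kappa(Z)=\upsilon Z+\upsilon^2/2+O\{|\upsilon|(|Z|^2+|\upsilon|^2)\}$$
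to all $S$ subgroups, and its analogue with $(z_j,\bar\zeta)$ to all $n$ points. The linear terms sum to zero. The quadratic terms cancel, because $S\upsilon^2=n\bar\zeta^2$. Removing the subgroups in $h(J)$ and the points in $J$ costs $O(\sum_J|Z_{h(j)}|^2+|J||\upsilon|^2)$. Expanding the last sum of (13) in $\delta_j$ has a remainder of the same order. We obtain
$$X=X_1+X_2+T_1+T_2+O\Big(\sum_{j\in J}|Z_{h(j)}|^2+\frac{M^2}S+\frac{\chi R}{\sqrt S}\Big).$$
Since $|T_2|\lesssim\chi M_B/\sqrt S$, it follows that $|X|\lesssim1+\chi$ on $\mathcal G$.

Now fix $\tau$ and apply Lemma A.3 to the scalars $z_j$, cutting $\kappa$ off outside $|z|\le1/2$. This gives
$$\mathbb E_h1_{\mathcal G}(|X_1|^2+|X_2|^2)\lesssim\frac{R^2}S,\qquad\mathbb E_h1_{\mathcal G}\Big(|T_1|^2+\sum_J|Z_{h(j)}|^2\Big)\lesssim\frac{M_B^2}S .$$
Using $|e^X-1-X|\le|X|^2e^{|X|}$, we conclude that
$$\mathbb E_h1_{\mathcal G}|e^X-1-T_1-T_2|\lesssim e^{C\chi}\Big(\frac R{\sqrt S}+\frac{M_B^2}S\Big).$$
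By (12) and Lemma A.4(b), the integral of this bound over the ball, against $|\varphi|/\int\varphi$, is $O(R_B/\sqrt S+M_B^2/S)$.

**Step 5: outside the ball.** Stay on $\mathcal G$. Subgroup $s$ enters (13) through the argument $Z_s+\upsilon$, or through $s_j(\zeta_j+\delta_j)$ if $s=h(j)$. Write the imaginary part of this argument as $2V_s\cdot\tau$. Since $X(0)=O(1)$,
$$|\varphi e^X|\lesssim\prod_s\{1+(V_s\cdot\tau)^2\}^{-1/2}.$$

The bound $1/2$ on the ball gives $|V_s|\le1/(4r_0)$. For $|\tau|=r_0$, the matrix condition in $\mathcal G$ gives
$$\sum_s\{\operatorname{Im}(Z_s+\upsilon)\}^2\ge\sum_{j\in L}(\operatorname{Im}\zeta_j)^2-1 .$$
Also $\sum_J(|Z_{h(j)}|^2+|\upsilon|^2)\lesssim1$. By (10), it follows that
$$\sum_s(2V_s\cdot\tau)^2\ge r_0^2/4-C\ge r_0^2/8 .$$

So Lemma A.4(a) applies to $\varphi e^X$, as it does to $\varphi$. The affine function $T_1$ is bounded by one on the ball, and $|T_2|\lesssim\chi$ everywhere. Thus $|T_1|+|T_2|\lesssim1+|\tau|$. The region outside the ball therefore contributes $O(1/S)$ to $\langle e^X-1-T_1-T_2\rangle$.

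**Step 6: the linear terms.** By analyticity, $\partial$ is a linear combination of derivatives in $\tau$. So $\int\partial(Q\Psi_0)\,\mathrm d\tau=0$, that is,
$$\langle\partial Q+Q\,\partial\log\Psi_0\rangle=0 .$$
By (10) and (11), $n|\langle\bar\zeta Q\rangle|\lesssim M_B^2$. Hence $|\langle T_2\rangle|\lesssim M_B^2/S$.

Set $\sigma_i=\langle z_i\rangle$. These numbers are real by conjugate symmetry, sum to zero, and satisfy $|\sigma|^2\lesssim R_B$ by (10). The double sum in the lemma is exactly $\langle T_1\rangle$. This proves the assertion on $\mathcal G$.

On $\mathcal G_0\setminus\mathcal G$, use $f_h\ge0$ and take $\Delta=1+|\langle T_1\rangle|\le2+\langle T_1\rangle^2$. By (15) and Lemma A.3(b), this contributes $O(M_B^2/S)$ to the expectation. ∎

### A.6 Proof of Proposition A.2

Put $c_{ji}=\mathbb E_\nu[1_{\rm reg}\beta_j\sigma_i]$. Each row of this matrix sums to zero. By Cauchy–Schwarz, (7) and (8),
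$$\sum_{j,i}c_{ji}^2\le\|\mathbb E_\nu\beta\beta^{\mathrm T}\|_{\mathrm{op}}\;\mathbb E_\nu1_{\rm reg}|\sigma|^2\lesssim K^2 .$$

Insert Lemma A.5 into (9), and use (8) and $\mathbb P(\mathcal G_0^c)\lesssim M^2/S$. This gives
$$\mathbb E_h(1-\rho_h/\rho_0)_+\lesssim\frac K{\sqrt S}+\frac{M^2}S+\mathbb E_h1_{\mathcal G_0}\Big|\sum_{j\in J,\ i\in L,\ h(i)=h(j)}c_{ji}\Big| .$$
By Lemma A.3(b), the last term is $O(K/\sqrt S)$. This proves Proposition A.2, and with it Theorem 2.1. ∎
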